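# How Many Bins Does It Take to Change the Features? An Exponential Lower Bound for Regression as Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression problems are often solved by cutting the labels into $k$ bins and training a classifier. Stewart et al. (2023) proposed an explanation of why this helps two-layer ReLU networks: for one-dimensional data, binning can enlarge the set of features selected by the implicit bias. They suggested that the same holds in higher dimensions.

We show that this effect can require exponentially many bins. For the target $\|x\|_1$ on a fine grid in $\mathbb R^d$, the maximum-margin classifier has exactly the same non-constant features as the minimum-norm regressor until $k$ reaches $(\frac43+o(1))4^d/d$. Beyond this threshold, every maximum-margin classifier has new features. We also prove a lower bound on the number of bins for every two-layer teacher network that computes a norm.

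## 1 INTRODUCTION

A neural network trained with the cross-entropy loss on binned labels can outperform one trained with the square loss on the original labels. Stewart et al. (2023) call this the *binning phenomenon*, and relate it to the norm minimization problems associated with the two losses.

For one-dimensional data and a simplified norm, their Theorem 6.1 gives a regression solution with kinks where the data change slope, and a classification solution with kinks where the data change class. The second set grows with the number of bins. They illustrate the two sets on the target $|x|$, and a two-dimensional experiment leads them to suggest that the difference persists in higher dimensions. They leave open both the multi-dimensional case and the case of the unsimplified norm.

The unsimplified norm has since been analyzed in one dimension, for regression and binary classification (Boursier and Flammarion, 2023; Drabik et al., 2026). For several outputs, it is known to encourage the sharing of neurons (Shenouda et al., 2023). In higher dimensions, a teacher can be recovered from real-valued labels under suitable conditions (Akiyama and Suzuki, 2021; Wang et al., 2022). Maximum-margin features have been found exactly for algebraic tasks with polynomial activations (Morwani et al., 2023). We know of no earlier work that determines how many bins it takes to change the features in dimension greater than one.

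### 1.1 Contributions

We work with the unsimplified problems, in which biases are penalized and there is no skip connection.

- For every teacher network that computes a norm, we give data on which classification and regression select the same non-constant features. With $m$ hyperplanes and condition number $\kappa$, this holds for all $k\le 4^d/(26\kappa m)^2$.
- For $\|x\|_1$ on a fine grid, the $d$-dimensional version of the example of Stewart et al., we show that new features appear at $k=(\frac43+o(1))4^d/d$.

The use of dual certificates is standard, and our duality step is of the same kind as those of Stewart et al. (2023) and Morwani et al. (2023). The main work lies in constructing the certificates. For the sharp constant, we build on the theorem of Meyer and Pajor (1988) that coordinate hyperplanes give the largest central sections of the $\ell_1$ ball. We also use the Gaussian mixture approach to such sections (see Eskenazis et al., 2018).

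### 1.2 Limitations

Our results concern minimizers and say nothing about the speed of training, so binning may still help optimization below the threshold. The lower bounds require finely spaced data, and we do not quantify the spacing. The constant $4/3$ is asymptotic in $d$, although we also give explicit bounds.

### 1.3 Notation

Let $[n]=\{1,\dots,n\}$ and $(\cdot)_+=\max(\cdot,0)$. We write $|\cdot|$ for the Euclidean norm, $e_i$ for canonical basis vectors, and $\circ$ for the entry-wise product. The total variation of a scalar or vector measure is $\|\nu\|=\int|d\nu|$. The symbol $\varepsilon$ denotes an element of $\{-1,1\}^d$, uniformly distributed when random. For $f\in\mathbb R^k$, let $\Delta_jf=f_{j+1}-f_j$.

## 2 BINNING A TEACHER NETWORK

A feature $u=(w,b)\in S^d$ computes $\phi_u(x)=(w\cdot x+b)_+$ and has critical hyperplane $H_u=\{x:w\cdot x+b=0\}$. The constant feature is $u_0=(0,1)$. A measure $\nu$ on $S^d$ defines the network $f_\nu(x)=\int\phi_u(x)\,d\nu(u)$.

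We consider teachers
$$g(x)=\sum_{i=1}^m a_i|n_i\cdot x|,\qquad |x|\le g(x)\le\kappa|x|,$$
where $a_i>0$ and the $n_i$ are pairwise non-parallel unit vectors. The teacher's features are $T=\{(\pm n_i,0):i\in[m]\}$, and $g=f_{\nu_g}$ for $\nu_g=\sum_ia_i(\delta_{(n_i,0)}+\delta_{(-n_i,0)})$. The data lie in $K=\{g\le1\}$.

Each hyperplane $H_i=n_i^\perp$ is cut by the others into $F_i$ relatively open cones, which we call *chambers*. Put $F=\min_iF_i$. As the $n_i$ span $\mathbb R^d$, we have $F\ge2^{d-1}$.

We use $k\ge2$ bins of equal width, with thresholds $t_j=j/k$. The class of $x$ is
$$y(x)=1+\#\{j\in[k-1]:g(x)>t_j\}.$$
For $0<h\le1/k$, the points that leave a gap $h$ between classes form the set
$$K_h=\{x\in K:\ g(x)\notin(t_j,t_j+h)\text{ for all }j\in[k-1]\}.$$

Our main example is $g=\|\cdot\|_1$ with the grid $G_N=K\cap\frac1N\mathbb Z^d$, where $N$ is always a multiple of $kd$. Here $G_N\subset K_h$ for $h=1/N$.

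## 3 IMPLICIT BIAS

For a finite set $X\subset K_h$, we study problems (4) and (5) of Stewart et al. (2023).

**Regression:**
$$\min_{\nu\in\mathcal M(S^d,\mathbb R)}\|\nu\|\quad\text{subject to}\quad f_\nu(x)=g(x)\quad\forall x\in X.\tag{R}$$

**Classification:**
$$\min_{\nu\in\mathcal M(S^d,\mathbb R^k)}\|\nu\|\quad\text{subject to}\quad f_\nu(x)_{y(x)}-f_\nu(x)_l\ge1\quad\forall x\in X,\ l\ne y(x).\tag{C}$$

Both minima are attained, by weak compactness. For the link between (C) and training, see Wei et al. (2019) and Chizat and Bach (2020).

The teacher gives a feasible point for (C). Let $v,c\in\mathbb R^k$ be the zero-sum vectors with $\Delta_jv=1$ and $\Delta_jc=-(t_j+h/2)$. Define
$$\nu^*=\tfrac2h(v\,\nu_g+c\,\delta_{u_0}),\qquad f^*=f_{\nu^*}.$$
Then $\Delta_jf^*=\frac2h(g-t_j)-1$. On $K_h$, this is at most $-1$ for classes up to $j$ and at least $1$ for the other classes.

We say that **binning preserves the features** on $X$ if both of the following hold:

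- every solution of (R) is supported on $T$ and computes $g$ on $\mathbb R^d$;
- every solution of (C) is supported on $T\cup\{u_0\}$ and computes $f^*$ on $\mathbb R^d$.

In this case, the critical hyperplanes of all solutions of both problems are exactly $H_1,\dots,H_m$.

## 4 OPTIMAL SUPPORTS

**Theorem 4.1.** *Let $d\ge3$ and $2\le k\le\left(\frac{F}{13\kappa m}\right)^2$. For every sufficiently small $h$, there is a finite set $X_h\subset K_h$ such that binning preserves the features on every finite $X$ with $X_h\subset X\subset K_h$.*

**Theorem 4.2.** *Let $g=\|\cdot\|_1$ and $X=G_N$. The unique solution of (R) is $\nu_g$, which has $2d$ neurons.*

1. *Let $\eta\in(0,1)$, let $d$ be large enough in terms of $\eta$, and suppose*
$$2\le k\le(1-\eta)\,\frac43\,\frac{4^d}{d}.$$
*Then for all sufficiently large $N$, the unique solution of (C) is $\nu^*$. The same holds for any $d\ge3$ when $2\le k\le4^d/(650d)$.*

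2. *Let $d\ge1$ and suppose*
$$k>1+\Big(1+\frac1d\Big)\frac43\,\frac{4^d}{d}.$$
*Then for every $N$, every solution of (C) puts mass on features outside $T$ whose critical hyperplanes meet the interior of $K$.*

**Remark.** For $\|x\|_1$, 18 bins create new features when $d=2$. On fine grids, 161 bins create none when $d=10$, and 84 million create none when $d=20$.

In fixed dimension $d\ge4$, no number of bins suffices for all teachers. Adding small terms in general position to $\|x\|_1$ keeps $\kappa\le2\sqrt d$ and gives $F=2\sum_{l=0}^{d-2}\binom{m-2}{l}$ (Cover, 1965). Theorem 4.1 then covers a number of bins of order $m^{2d-6}$.

### 4.1 An Outline for the Proofs

1. In Section 4.2, we reduce optimality of $\nu^*$ to one inequality for each feature.
2. In Section 4.3, we show that a certificate satisfying these inequalities with some slack can be corrected to attain equality at the teacher's features. This proves Theorem 4.1.
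3. In Section 5, we start from a better certificate, given by the flux through the class boundaries. This proves the first part of Theorem 4.2. For the second part, we improve $\nu^*$ by adding neurons along one class boundary.

### 4.2 Certificates

For $B\in\mathbb R^{k-1}$, set $B_0=B_k=0$ and define $DB\in\mathbb R^k$ by $(DB)_l=B_{l-1}-B_l$. Write $\|B\|_D=|DB|$. Then
$$\langle DB,f\rangle=\sum_jB_j\Delta_jf,\qquad|B_j|\le\tfrac{\sqrt k}{2}\|B\|_D,\qquad\|e_j\|_D=\sqrt2.$$

Define $\omega,\mu\in\mathbb R^{k-1}$ by $D\omega=v/|v|$ and $D\mu=-c/|c|$. Both are positive concave sequences of norm one. Since $|v|^2=k(k^2-1)/12$,
$$\omega_j=4t_j(1-t_j)\,\bar\omega,\qquad\bar\omega^2=\frac{3k^3}{16(k^2-1)}\le\frac{3(k+1)}{16}.\tag{1}$$

A *certificate* is a family $\beta=(\beta_j)_{j\in[k-1]}$ of finitely supported signed measures. The positive part of $\beta_j$ must lie on $\{g=t_j+h\}$ and its negative part on $\{g=t_j\}$. Sums of certificates are therefore certificates. The *transform* of $\beta$ is $B_j(u)=\int\phi_u\,d\beta_j$.

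**Lemma 4.3.** *Let $\beta$ be a certificate supported on $X$, with $B=\omega$ on $T$ and $B(u_0)=-\mu$. Every $\nu$ feasible for (C) satisfies*
$$\|\nu^*\|\le\int\|B(u)\|_D\,|d\nu(u)|.$$
*If also $\|B(u)\|_D<1$ outside $T\cup\{u_0\}$, then $\nu^*$ is optimal. In that case, every solution $\nu$ is supported on $T\cup\{u_0\}$, has zero-sum weights, and satisfies $\Delta_jf_\nu=\Delta_jf^*$ on the support of $\beta_j$.*

*Proof.* The margin constraints give
$$\sum_j\|\beta_j\|\le\sum_j\int\Delta_jf_\nu\,d\beta_j=\int\langle DB(u),d\nu(u)\rangle\le\int\|B(u)\|_D\,|d\nu(u)|.$$
For $\nu=\nu^*$, every term equals $\|\nu^*\|$. The remaining claims are the equality conditions in this chain. ∎

**Lemma 4.4.** *For $p\in\{\omega,\mu\}$ and $\chi\in\mathbb R^{k-1}$,*
$$\|p\circ\chi\|_D^2\le\max_j\chi_j^2+\sum_{j=2}^{k-1}p_jp_{j-1}(\chi_j-\chi_{j-1})^2,\tag{2}$$
$$\|\omega\circ\chi\|_D\le\max_{j\in[k-1]}|j\chi_j-(j-1)\chi_{j-1}|.\tag{3}$$

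*Proof.* Expanding the squares gives the standard ground-state identity
$$\|p\circ\chi\|_D^2=\sum_jp_j(2p_j-p_{j-1}-p_{j+1})\chi_j^2+\sum_jp_jp_{j-1}(\chi_j-\chi_{j-1})^2.$$
The coefficients in the first sum are non-negative, and taking $\chi\equiv1$ shows that they sum to one. Similarly,
$$\|\omega\circ\chi\|_D^2=\sum_{j=1}^{k-1}\frac{(k-j)(k-j+1)}{4|v|^2}\big(j\chi_j-(j-1)\chi_{j-1}\big)^2,$$
and these coefficients also sum to one. ∎

Let $\mathcal U$ be the compact set of features whose critical hyperplane meets $K$. The next certificate gives the required value at $u_0$.

**Lemma 4.5.** *Let $\bar x$ be a symmetric, finitely supported random vector with $g(\bar x)=1$. The certificate $\beta_j=-\mu_j\operatorname{law}(t_j\bar x)$ has a transform $M$ with the following properties:*

- *$M(u)=-b_+\mu$ if $\phi_u$ is affine on $K$;*
- *$M_j(\pm n_i,0)=-\frac12\mu_jt_j\,\mathbb E|n_i\cdot\bar x|$;*
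- *$\|M(u)\|_D\le\min\{3/4,\ |b|+\mathbb E|w\cdot\bar x|\}$ for $u\in\mathcal U$.*

*Proof.* By symmetry, $M_j(u)=-\mu_j\chi(t_j)$, where
$$\chi(t)=b_++\tfrac12\mathbb E(t|w\cdot\bar x|-|b|)_+.$$
This gives the first two claims.

Put $\varrho=\mathbb E|w\cdot\bar x|\le1$. The function $\chi$ is $\varrho/2$-Lipschitz and $\mu_j^2\le k/4$, so (2) gives $\|M\|_D^2\le\max_{[0,1]}\chi^2+\varrho^2/16$. We always have $\chi\le|b|+\varrho/2$. On $\mathcal U$ we have $|b|\le|w|$, and hence also $\chi\le(|b|+|w|)/2\le1/\sqrt2$. ∎

### 4.3 Correcting a Certificate at the Teacher's Features

Let $d\ge3$. Near a chamber $C$ of $H_i$, the teacher has the form $g(x)=\ell_C\cdot x+a_i|n_i\cdot x|$. Choose $z_C\in H_i$ with $\ell_C\cdot z_C=1$ and $|z_C|\le1$; any point of $C\cap\{g=1\}$ will do. Define
$$e_C=\frac{n_i-(\ell_C\cdot n_i)z_C}{a_i},\qquad\Lambda_C(w)=a_i\big(|w\cdot e_C|+2|w\cdot z_C|\big).$$
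Since $|\ell_C\cdot n_i|+a_i\le g(n_i)\le\kappa$, we have $\Lambda_C(w)\le3\kappa$ for $|w|\le1$. For the $\ell_1$ norm we take $z_C=\pm e_l$ with $l\ne i$. Then $e_C=e_i$ and $\Lambda_C(w)\le3\|w\|_\infty$.

The *face* $(i,C,j)$ is the $(d-2)$-dimensional set $C\cap\{g=t_j\}$. We will use the following fact:
$$\text{a proper affine subspace of }H_i\text{ contains at most one face of }H_i.\tag{4}$$
Indeed, a subspace containing the face $(i,C,j)$ equals $\{x\in H_i:\ell_C\cdot x=t_j\}$, so it determines the linear form $\ell_C/t_j$ on $H_i$. The maximum of this form over $K\cap H_i$ is $1/t_j$, which determines $j$. Finally, the closure of $C$ is $\{x\in H_i:\ell_C\cdot x=g(x)\}$.

**Proposition 4.6.** *Let $\beta^h$ be certificates, indexed by values of $h$ tending to zero, whose transforms satisfy the following conditions.*

- *(a) $B^h(u)=-b_+\mu$ for $u\notin\mathcal U$.*
- *(b) $B^h(\pm n_i,0)=\omega-\gamma_i^h$, where $\gamma_i^h\to\gamma_i\in(0,\infty)^{k-1}$.*
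- *(c) For $u_*\in T$ and fixed $R$, we have $\|B^h(u)-B^h(u_*)\|_D=o(1)\,|u-u_*|/h$, uniformly over $|u-u_*|\le Rh$.*
- *(d) $\sup_{\mathcal U}(\bar B+P)<1$. Here $\bar B(u)$ is the upper limit of $\|B^h(u')\|_D$ as $h\to0$ and $u'\to u$ in $\mathcal U$, and*
$$P(u)=\sqrt2\sum_{\text{faces }(i,C,j)\subset H_u}\frac{\gamma_{ij}\Lambda_C(w)}{F_i}\quad(u\notin T),\qquad P(\pm n_i,0)=\sqrt2\max_j\frac{\gamma_{ij}}{F_i}.$$

*Then the conclusion of Theorem 4.1 holds for all sufficiently small such $h$. If $g=\|\cdot\|_1$, $h=1/N$ and $\beta^h$ is supported on $G_N$, one can take $X_h\subset G_N$.*

*Proof.* The full proof is in Appendix A. We add second differences across each $H_i$, spread evenly over its chambers. The teacher's features receive a contribution from every chamber. By (4), any other fixed feature receives one from essentially a single face. Averaging over many step sizes controls the features very close to $T$. ∎

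**Proof of Theorem 4.1.** Take $B^h=M$ from Lemma 4.5. Conditions (a) and (b) hold, with
$$0<\gamma_{ij}^h\le\omega_j+\mu_j/2\le3\sqrt k/4.$$
Condition (c) holds because $M$ is Lipschitz in $u$, uniformly in $h$. Finally, $\bar B\le3/4$, and (4) gives
$$P\le\sqrt2\cdot m\cdot\frac{3\sqrt k}{4}\cdot\frac{3\kappa}{F}\le\frac{9\sqrt2}{52}<\frac14.\qquad∎$$

## 5 THE THRESHOLD FOR THE $\ell_1$ NORM

This section proves Theorem 4.2. Throughout, $g=\|\cdot\|_1$ and $h=1/N$. We apply Lemma 4.5 with $\bar x=\varepsilon/d$, so that $t_j\bar x\in G_N$ and $\mathbb E|w\cdot\bar x|\le1/d$. Put
$$J=2^{1-d}\sqrt d.$$

We first treat regression. The measure $2d(\operatorname{law}(\bar x)-\delta_0)$ integrates $g$ to $2d$, and it integrates $\phi_u$ to $\mathbb E(|\varepsilon\cdot w|-d|b|)_+$. By the Cauchy–Schwarz inequality, this last quantity lies in $[0,1]$ and equals $1$ only on $T$. Since $\|\nu_g\|=2d$, every solution of (R) is supported on $T$. The values at $\pm e_i$ then determine its weights.

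### 5.1 The Flux Certificate

Let $x$ be uniform among the grid points with $\|x\|_1=t_j$ and no zero coordinate, and let $\varepsilon=\operatorname{sign}(x)$. Consider the certificate whose $j$-th measure is
$$\frac2h\sum_{i=1}^d\big(\operatorname{law}(x+h\varepsilon_ie_i)-\operatorname{law}(x)\big).$$
Its transform $Q^h$ has all entries equal to $1$ on $T$. By symmetry, it vanishes on features that are affine on $K$.

It also satisfies condition (c). Let $u_*=(\pm e_i,0)$ and $|u-u_*|\le Rh$. If $|x_i|>2Rh$, then $u$ and $u_*$ are both active or both inactive at $x$ and its shifts, so their contributions differ by $O(|u-u_*|)$. The remaining points have probability $o(1)$, and there the contributions differ by $O(|u-u_*|/h)$.

To find the limit of $Q^h$, fix $u=(w,b)\in\mathcal U$ and write $\hat w=w/|w|$ and $r=|b|/|w|$. Let $\mathbb P_\varepsilon$ be the uniform law on the facet $K\cap\{\varepsilon\cdot x=1\}$. Applying the divergence theorem to the constant field $\hat w$ gives, at continuity points,
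$$A(s):=\frac{\operatorname{vol}_{d-1}(K\cap\{\hat w\cdot x=s\})}{\operatorname{vol}_{d-1}(K\cap e_1^\perp)}=2^{1-d}\sum_\varepsilon(\varepsilon\cdot\hat w)\,\mathbb P_\varepsilon(\hat w\cdot x>s).\tag{5}$$
The function $A$ is even, and it is log-concave by the Brunn–Minkowski inequality.

As $h\to0$, the law of $x$ tends to the uniform law on the boundary of $t_jK$. Hence, as $h\to0$ and $u'\to u$,
$$Q_j^h(u')\to|w|\,A(r/t_j),$$
unless $H_u$ contains a facet of $t_jK$.

In that exceptional case $A$ has a jump at $r/t_j$, and $w$ is parallel to the facet normal $\varepsilon$. The $d$ difference quotients on the facet then have a common sign, and their sum lies between $0$ and $\varepsilon\cdot w+o(1)$. So every limit point of $Q_j^h(u')/|w|$ lies between the one-sided limits of $A$. Below, $A$ may take any such value at a jump.

**Lemma 5.1.** *Fix $\eta\in(0,1)$ and let $k\le(1-\eta)\frac43\,4^d/d$. As $d\to\infty$, uniformly in $k$, $\hat w$ and $r$,*
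$$\big\|\omega\circ(A(r/t_j))_j\big\|_D\le o(1)+\begin{cases}1&\text{if }r\le d^{-3/4},\\\sqrt{1-\eta}&\text{if }d^{-3/4}<r\le2/\sqrt d,\\0&\text{if }r>2/\sqrt d.\end{cases}$$

*Proof.* The full proof is in Appendix C. Inequality (3) controls all terms of (5) except those from facets almost parallel to $H_u$. Such a facet can produce a jump of size $J$, which costs at most $(1+\bar\omega^2)^{1/2}J$ by (2). By (1),
$$(J\bar\omega)^2\le\tfrac34(k+1)\,d\,4^{-d}\le1-\eta+o(1).\tag{6}$$
This is the source of the constant $4/3$. ∎

### 5.2 Below the Threshold

We first bound $P$. Here $F_i=2^{d-1}$, and in both applications below $\gamma_{ij}$ does not depend on $i$.

If $u\notin T$ and $H_u$ contains a face $(i,C,j)$, then $|w_l|=|b|/t_j\ne0$ for every $l\ne i$. Suppose that $H_u$ contains two faces. By (4) they have different indices $i$. Since $d\ge3$, they have the same level $j$, and all the $|w_l|$ are equal. Thus there are two cases:
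$$\begin{aligned}&P(u)\le3\sqrt2\,2^{1-d}\max_j\gamma_{1j}&&\text{if }u\in T\text{ or }H_u\text{ contains at most one face},\\&P(u)\le3\sqrt2\,J\gamma_{1j},\ \text{ where }t_j=r\sqrt d,&&\text{otherwise.}\end{aligned}\tag{7}$$

For the explicit bound, take $B^h=M$ as in the proof of Theorem 4.1. Then $\bar B\le3/4$ and $P\le\frac{9\sqrt2}{4}J\sqrt k$. The latter is less than $1/4$ when $k\le4^d/(650d)$.

For the sharp bound, put $\theta=\eta/20$ and take
$$B^h=(1-\theta)\,\omega\circ Q^h+M.$$
Conditions (a)–(c) hold, with $\gamma_{ij}^h=\theta\omega_j+\mu_jt_j/(2d)$. We have $J\sqrt k<3$, so (1), (6) and (7) give, as $d\to\infty$,
$$P(u)\le5\theta\min(1,4r\sqrt d)\,\mathbf 1(r\le1/\sqrt d)+o(1).$$
Lemma 4.5 gives $\|M\|_D\le\min(3/4,\,r+1/d)$. In the three ranges of Lemma 5.1, $\bar B+P$ is therefore at most
$$1-\theta+o(1),\qquad\sqrt{1-\eta}+\eta/4+o(1),\qquad3/4+o(1),$$
respectively. Condition (d) holds for large $d$.

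In both cases, Proposition 4.6 shows that binning preserves the features on $G_N$ for large $N$. The functions $(\pm x_i)_+$ and $1$ are linearly independent, so the solution is $\nu^*$. This proves part 1.

### 5.3 Above the Threshold

Multiply the $j$-th flux measure by $\omega_j+\mu_jt_j/(2d)$, and add the certificate of Lemma 4.5. The resulting transform equals $\omega$ on $T$ and $-b_+\mu$ on features that are affine on $K$. By Lemma 4.3, a feasible measure using only these features has norm at least $\|\nu^*\|$. It remains to show that $\nu^*$ is not optimal.

Let $j=\lfloor k/2\rfloor$, and let $z\in\mathbb R^k$ be the zero-sum vector with $\Delta_lz=\mathbf 1(l=j)$. Define
$$\Psi(x)=\sum_\varepsilon(\varepsilon\cdot x-t_j)_+,\qquad f^\lambda=f^*-\frac{2\lambda}{h}\big((g-t_j)z+\Psi e_j\big),\qquad0<\lambda\le\tfrac12.$$
Only the differences $\Delta_{j-1}$ and $\Delta_j$ change.

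- Where $g\le t_j$, we have $\Psi=0$. So $\Delta_{j-1}$ is unchanged, and $\Delta_jf^\lambda=\frac2h(1-\lambda)(g-t_j)-1\le-1$.
- Where $g\ge t_j+h$, we have $\Psi\ge g-t_j$. So $\Delta_jf^\lambda\ge1$, and $\Delta_{j-1}f^\lambda+\Delta_jf^\lambda\ge\Delta_{j-1}f^*+1-2\lambda\ge1$.

Hence $f^\lambda$ is feasible. It is represented by a measure of norm at most
$$\frac2h\Big(2d\,|v-\lambda z|+|c+\lambda t_jz|+\lambda\,2^d\sqrt{d+1}\Big),$$
which equals $\|\nu^*\|$ at $\lambda=0$. The derivative of the bracket at zero is
$$-2d\,\omega_j-t_j\mu_j+2^d\sqrt{d+1}.$$
By (1), $\omega_j\ge\frac{\sqrt3}{4}\sqrt{k-1}$. The derivative is thus negative when $\frac34d^2(k-1)>4^d(d+1)$. This proves part 2. ∎

## 6 CONCLUSION

We have shown that the enlargement of the support proposed by Stewart et al. (2023) can be entirely absent in higher dimensions, even with exponentially many bins. For the $\ell_1$ norm, following one class boundary takes $2^d$ new neurons. The saving on the existing neurons grows only like $\sqrt k$, and the two balance at $k\approx\frac43\,4^d/d$.

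**Practice:** When binning helps on high-dimensional inputs, one should not assume that the optimal classifier has richer features. In our examples, any benefit must have another cause, such as the training dynamics.

**Theory:** It would be useful to quantify how fine the grid must be, and to treat teachers with biases or output weights of both signs. We also leave open whether the threshold is unbounded over teachers in dimension three.

## References

- S. Akiyama and T. Suzuki (2021). On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting. arXiv:2106.06251.
- E. Boursier and N. Flammarion (2023). Penalising the biases in norm regularisation enforces sparsity. *NeurIPS*. arXiv:2303.01353.
- L. Chizat and F. Bach (2020). Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. *COLT*.
- T. Cover (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*.
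- K. Drabik, B. Lewis, A. Puch, E. Boursier, P. Hofman, M. Englert and R. Lazić (2026). Minimal-norm univariate two-layer ReLU classification: exact solutions and global optimality with skip connections. arXiv:2609.28438.
- A. Eskenazis, P. Nayar and T. Tkocz (2018). Gaussian mixtures: entropy and geometric inequalities. *Annals of Probability* 46.
- M. Meyer and A. Pajor (1988). Sections of the unit ball of $\ell_p^n$. *Journal of Functional Analysis* 80.
- D. Morwani, B. Edelman, C.-A. Oncescu, R. Zhao and S. Kakade (2023). Feature emergence via margin maximization: case studies in algebraic tasks. arXiv:2311.07568.
- J. Shenouda, R. Parhi, K. Lee and R. Nowak (2023). Variation spaces for multi-output neural networks: insights on multi-task learning and network compression. arXiv:2305.16534.
- L. Stewart, F. Bach, Q. Berthet and J.-P. Vert (2023). Regression as classification: influence of task formulation on neural network features. *AISTATS*. arXiv:2211.05641.
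- Y. Wang, Y. Hua, E. Candès and M. Pilanci (2022). Overparameterized ReLU neural networks learn the simplest models: neural isometry and exact recovery. arXiv:2209.15265.
- C. Wei, J. Lee, Q. Liu and T. Ma (2019). Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS*.

# Appendix

## A PROOF OF PROPOSITION 4.6

The teacher and $k$ are fixed in this appendix. Choose $\tau>0$ such that $\bar B+P\le1-2\tau$ on $\mathcal U$.

### A.1 Construction

Choose $n>d$ *base points* in general position in each face. An affine subspace that does not contain a face then contains at most $d$ of its base points. Take $n$ so large that
$$3\sqrt2\,\kappa\,\frac dn\sum_{i,j}\gamma_{ij}\le\tau.\tag{8}$$
Let $\mathcal P_{ij}$ be the set of $nF_i$ base points in $H_i\cap\{g=t_j\}$. In the grid case, we use grid points of the same faces that converge to these base points as $h\to0$.

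Let $L$ be an integer, to be fixed in Section A.2 independently of $h$. For a base point $x$ in a chamber $C$ of $H_i$, draw $s$ uniformly from $\{2,4,\dots,2^L\}$. Then set
$$\xi=\begin{cases}\pm s\,e_C-(s-1)z_C&\text{with probability }1/(2s)\text{ each},\\z_C&\text{with probability }1-1/s.\end{cases}$$
We have $\mathbb E\xi=0$ and $\ell_C\cdot\xi+a_i|n_i\cdot\xi|=1$. Hence $g(x+h\xi)=g(x)+h$ for small $h$. For the $\ell_1$ norm, $\xi\in\mathbb Z^d$.

With $x$ uniform in $\mathcal P_{ij}$, define
$$\Pi_{ij}=\frac{2a_i}{h}\big(\operatorname{law}(x+h\xi)-\operatorname{law}(x)\big).$$
This measure annihilates affine functions. Its integral against $\phi_u$ is the average over $x\in\mathcal P_{ij}$ of
$$p_x(u)=\frac{a_i}{h}\,\mathbb E\big[\,|w\cdot x+b+h\,w\cdot\xi|-|w\cdot x+b|\,\big].$$
By Jensen's inequality and the triangle inequality,
$$0\le p_x(u)\le a_i\mathbb E|w\cdot\xi|\le\Lambda_C(w),\qquad p_x(u)=0\ \text{ if }|w\cdot x+b|>h\max|\xi|.\tag{9}$$
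Moreover, $p_x(\pm n_i,0)=a_i\mathbb E|n_i\cdot\xi|=1$. For small $h$, $p_x$ vanishes in a fixed neighborhood of $(\pm n_l,0)$ for each $l\ne i$, because $x\notin H_l$.

The corrected certificate is $\tilde\beta_j=\beta_j^h+\sum_i\gamma_{ij}^h\Pi_{ij}$, and $X_h$ is the union of the supports of these measures. Its transform $\tilde B$ equals $\omega$ on $T$ and $-b_+\mu$ outside $\mathcal U$. To apply Lemma 4.3, we must show that $\|\tilde B\|_D<1$ on $\mathcal U\setminus T$.

### A.2 A Limiting Inequality

Define
$$\Phi(r)=\frac1L\sum_{l=1}^L\min(1,r/2^l).$$
This function is non-decreasing and is linear near zero. By telescoping, $\Phi(2r)-\Phi(r)\le1/L$.

Fix $i$. For $\zeta=(w',b')\in H_i\times\mathbb R$, write $\zeta(x)=w'\cdot x+b'$. Let $\bar\Phi_j(\zeta)$ be the average of $\Phi(a_i|\zeta(x)|)$ over $x\in\mathcal P_{ij}$. By (4), $\mathcal P_{ij}$ affinely spans $H_i$, so $\bar\Phi_j(\zeta)>0$ for $\zeta\ne0$.

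We claim that, for $L$ large enough,
$$\|\omega-\gamma_i\circ\bar\Phi(\zeta)\|_D<1\qquad\text{for all }\zeta\ne0.\tag{10}$$
The implied constants in this subsection are independent of $L$ and $\zeta$.

First, for any $\chi\in\mathbb R^{k-1}$,
$$\|\omega-\gamma_i\circ\chi\|_D^2=1-\frac{2}{|v|}\sum_j\gamma_{ij}\chi_j+\|\gamma_i\circ\chi\|_D^2.\tag{11}$$
This is less than one for all sufficiently small non-zero $\chi\ge0$.

Next, there is $c_0>0$ such that, for every $\zeta\ne0$, the base points of $H_i$ with $|\zeta(x)|<c_0|\zeta|$ lie in a proper affine subspace of $H_i$. Otherwise, by compactness, a non-zero $\zeta$ would vanish on an affinely spanning set of base points.

Put $\lambda=\Phi(|\zeta|)\in(0,1]$. At the base points outside this subspace, $\Phi(a_i|\zeta(x)|)=\lambda+O(1/L)$. At those inside it, this quantity lies between $0$ and $\lambda+O(1/L)$. Therefore
$$\bar\Phi_j(\zeta)=\lambda(1-\sigma_j)+O(1/L),$$
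where $\sigma_j$ lies between zero and the fraction of $\mathcal P_{ij}$ in the subspace.

By (4) and (8), $\|\gamma_i\circ\sigma\|_D\le P(n_i,0)+\tau$. Also $\|\omega-\gamma_i\|_D\le\bar B(n_i,0)$. It follows that
$$\|\omega-\gamma_i\circ\bar\Phi(\zeta)\|_D\le(1-\lambda)+\lambda\|\omega-\gamma_i+\gamma_i\circ\sigma\|_D+O(1/L)\le1-\tau\lambda+O(1/L).$$
This proves (10) unless $\lambda=O(1/L)$. In that case $\bar\Phi(\zeta)=O(1/L)$, and (11) proves (10) for large $L$. We fix an $L$ that works for all $i$.

### A.3 The Strict Inequality

Suppose that, along a sequence $h\to0$, there are $u_h\in\mathcal U\setminus T$ with $\|\tilde B(u_h)\|_D\ge1$. Passing to a subsequence, let $u_h\to u$.

If $u\notin T$, then by (9) only the base points on $H_u$ contribute in the limit. Those in faces contained in $H_u$ contribute at most $P(u)$. The others contribute at most $\tau$, by (8). Hence $\limsup\|\tilde B(u_h)\|_D\le1-\tau$, a contradiction.

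Now let $u=\pm(n_i,0)$. For small $h$, only the corrections with this index $i$ contribute. Write
$$u_h=\pm\frac{(n_i,0)+h\zeta_h}{\sqrt{1+h^2\rho_h^2}},\qquad\zeta_h\in H_i\times\mathbb R,\quad\rho_h=|\zeta_h|>0.$$
We may assume that $\zeta_h/\rho_h\to\zeta$ and $\rho_h\to\rho\in[0,\infty]$.

Suppose $\rho=\infty$. By (9), only the base points with $\zeta(x)=0$ contribute, each with $p_x\le1+o(1)$. They lie in a proper affine subspace of $H_i$. So (4) and (8) again give $\limsup\|\tilde B(u_h)\|_D\le\bar B(u)+P(u)+\tau<1$.

Suppose $\rho<\infty$. Conditionally on $s$, and for any real $y$,
$$a_i\,\mathbb E\big[\,|y+n_i\cdot\xi|-|y|\,\big]=(1-a_i|y|/s)_+.$$
Thus $p_x(u_h)=1-\Phi(a_i|\zeta_h(x)|)+O(h\rho_h)$. Since $\Phi$ is Lipschitz with $\Phi(0)=0$, conditions (b) and (c) give
$$\tilde B(u_h)=\omega-\gamma_i\circ\bar\Phi(\rho_h\zeta)+o(\rho_h).$$
If $\rho>0$, this contradicts (10). If $\rho=0$, then $\bar\Phi(\rho_h\zeta)$ is eventually $\rho_h$ times a fixed positive vector. By (11), $\|\tilde B(u_h)\|_D^2\le1-c_1\rho_h+o(\rho_h)$ for some $c_1>0$, which is again a contradiction.

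### A.4 Uniqueness

Let $X_h\subset X\subset K_h$, and let $\nu$ solve (C). By Lemma 4.3, $\nu$ is supported on $T\cup\{u_0\}$. Hence
$$\Delta_jf_\nu-\Delta_jf^*=\sum_i\alpha_i|n_i\cdot x|+\text{an affine function},$$
and this function vanishes on the support of $\tilde\beta_j$. That support contains the support of each $\Pi_{ij}$, as no cancellation occurs when certificates are added.

Integrating against $\Pi_{ij}$ gives $\alpha_i=0$. The affine function then vanishes on $\mathcal P_{1j}\cup\mathcal P_{2j}$, which affinely spans $\mathbb R^d$. Both networks have zero-sum outputs, so $f_\nu=f^*$.

Finally, let $\nu'$ solve (R), so that $\|\nu'\|\le\|\nu_g\|$. The measure $\frac2h(v\nu'+c\delta_{u_0})$ is feasible for (C) and has norm at most $\|\nu^*\|$. It is therefore a solution. It follows that $\nu'$ is supported on $T\cup\{u_0\}$ and computes $g$. Since $g(0)=0$, it has no mass at $u_0$. ∎

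## B AN INEQUALITY FOR SECTIONS OF THE $\ell_1$ BALL

Let $Z_1,\dots,Z_d$ be independent with density $\frac12e^{-|z|}$. For a unit vector $\hat w$, let $q$ be twice the density of $\sum_i\hat w_iZ_i$. Each $Z_i$ is a centered Gaussian with random variance $2E_i$, where the $E_i$ are independent standard exponential variables. Thus
$$q(s)=\mathbb E\big[(\pi V)^{-1/2}e^{-s^2/(4V)}\big],\qquad V=\sum_i\hat w_i^2E_i.\tag{12}$$

**Lemma B.1.** *We have $q(s)-sq'(s)\le1$ for all $s>0$.*

*Proof.* First suppose $\max_i\hat w_i^2\le9/10$. We can split the coordinates into two groups with Euclidean norms $\alpha,\alpha'\ge1/\sqrt{10}$. Fourier inversion gives
$$q(0)=\frac1\pi\int_{\mathbb R}\prod_i\frac{1}{1+\hat w_i^2t^2}\,dt\le\frac1\pi\int_{\mathbb R}\frac{dt}{(1+\alpha^2t^2)(1+\alpha'^2t^2)}=\frac1{\alpha+\alpha'}\le\sqrt{\frac58}.$$
Since $(1+2y)e^{-y}\le2/\sqrt e$, formula (12) gives $q-sq'\le2q(0)/\sqrt e\le\sqrt{5/(2e)}<1$.

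Otherwise, we may assume that $\hat w_1=(1+\rho^2)^{-1/2}$ with $0\le\rho<1/3$. The case $\rho=0$ reads $(1+s)e^{-s}\le1$. For $\rho>0$, write the sum as $\hat w_1(Z_1+R)$. By scaling, and since $\hat w_1\ge1-\rho^2/2$, it suffices to prove the bound $1-\rho^2/2$ for $Z_1+R$.

The variable $R$ is symmetric and unimodal. By Khintchine's representation, it has the law of $WU$, where $W>0$ and $U$ is an independent uniform variable on $[-1,1]$. Jensen's inequality, applied to the random variance of $R$, gives $\mathbb E|R|^l\le l!\,\rho^l$ for $l\ge2$. Hence
$$\mathbb EW^2=6\rho^2,\qquad\mathbb EW^l\le(l+1)!\,\rho^l.$$

Conditionally on $W=t$, twice the density of $Z_1+R$ is
$$q_t(s)=\frac1{2t}\int_{-t}^te^{-|s-y|}\,dy\le\frac1t.$$
It satisfies $q_t''=q_t-\frac1t\mathbf 1(|s|<t)$. The function $q_t-sq_t'$ has derivative $-sq_t''$, so its maximum over $s\ge0$ is at $s=t$. This maximum is
$$\frac{1+t}{t+t\coth t}\le1-\frac{t^2}{\Theta(t)},\qquad\Theta(t)=3+3t+\tfrac65t^2+\tfrac15t^3.$$
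Here we used $t\coth t-1\ge t^2/(3+t^2/5)$, which follows from
$$\Big(3+\frac{t^2}5\Big)(t\cosh t-\sinh t)-t^2\sinh t=\frac85\sum_{l\ge3}\frac{l(l-1)(l-2)}{(2l+1)!}\,t^{2l+1}\ge0.$$

The moment bounds give
$$\mathbb E[W^2\Theta(W)]\le6\rho^2(3+12\rho+24\rho^2+24\rho^3)\le72\rho^2.$$
By the Cauchy–Schwarz inequality, $\mathbb E[W^2/\Theta(W)]\ge(6\rho^2)^2/(72\rho^2)=\rho^2/2$, as required. ∎

**Lemma B.2.** *Fix $S>0$. As $d\to\infty$, uniformly in $\hat w$ and $0\le s\le S/d$,*
$$0\le A(s)-sA'(s)\le1+o(1),$$
*where $A'$ is the right derivative.*

*Proof.* The lower bound holds because $A$ is non-increasing on $[0,\infty)$.

Let $\Gamma_d$ denote a Gamma variable of shape $d$. The vector $(Z_i)$ has the law of $\Gamma_{d+1}$ times an independent uniform point $x$ of $K$, and $\hat w\cdot x$ has density $\frac d2A$. Therefore
$$q(s)=\mathbb E\Big[\frac{d}{\Gamma_{d+1}}A(s/\Gamma_{d+1})\Big]=\mathbb E\,A(s/\Gamma_d).$$
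In particular $A(0)=q(0)\le1$, which is the Meyer–Pajor inequality.

Consider any sequence of dimensions tending to infinity, of unit vectors, and of points $s_d\in[0,S]$. Put $A_d(s)=A(s/d)$. By Helly's selection theorem, we may assume that $A_d\to A_\infty$ pointwise and $s_d\to s_*$. Since $\Gamma_d/d\to1$ in probability, the corresponding functions $q$ converge to $A_\infty$ at its continuity points.

In (12), $\mathbb EV=1$ and $\mathbb EV^2\le2$. The Paley–Zygmund and Markov inequalities give $\mathbb P(\frac12\le V\le16)\ge\frac1{16}$. Hence $A_\infty$ is positive everywhere. Being log-concave, it is also continuous, and $\log A_d\to\log A_\infty$ locally uniformly.

Lemma B.1 says that $(1-q(s))/s$ is non-increasing. This property passes to the limit, so $A_\infty-sA_\infty'\le1$ for all $s\ge0$. Finally, concavity gives
$$\liminf(\log A_d)'(s_d)\ge(\log A_\infty)'(s_*).$$
Thus $\limsup\big(A_d(s_d)-s_dA_d'(s_d)\big)\le A_\infty(s_*)-s_*A_\infty'(s_*)\le1$. ∎

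## C PROOF OF LEMMA 5.1

All implied constants in this appendix are absolute. We use the standard fact that a log-concave density $p$ with mean $\bar s$ and variance $\sigma^2$ satisfies $p(s)\le C\sigma^{-1}e^{-|s-\bar s|/(C\sigma)}$ for an absolute constant $C$. In particular,
$$(s-\bar s)^2p(s)=O(\sigma),\qquad s^2p(s)=O(\bar s^2/\sigma+\sigma).\tag{13}$$

Let $\alpha_\varepsilon$ be the angle between $\hat w$ and $\varepsilon$. Under $\mathbb P_\varepsilon$, the variable $\hat w\cdot x$ is log-concave. The moments of the uniform law on a simplex give its mean and standard deviation:
$$\bar s_\varepsilon=\frac{\varepsilon\cdot\hat w}{d},\qquad\sigma_\varepsilon=\frac{\sin\alpha_\varepsilon}{\sqrt{d(d+1)}}.$$
Call $\varepsilon$ *singular* if $\sin\alpha_\varepsilon<1/\sqrt d$, and split the sum (5) accordingly as $A=A_{\rm reg}+A_{\rm sing}$.

### C.1 The Singular Part

Suppose that $\varepsilon$ is singular and $\varepsilon\cdot\hat w>0$. For every $i$,
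$$\varepsilon_i\hat w_i\ge\frac{\cos\alpha_\varepsilon}{\sqrt d}-\sin\alpha_\varepsilon\sqrt{1-\frac1d}>0,\qquad|\hat w_i|<\frac2{\sqrt d}.$$
So $\varepsilon=\operatorname{sign}(\hat w)$, and the only singular vectors are $\pm\varepsilon$. For $s\ge0$,
$$A_{\rm sing}(s)=J\cos\alpha_\varepsilon\;\mathbb P_\varepsilon(\hat w\cdot x>s).$$
This function is non-increasing, takes values in $[0,J]$, and vanishes for $s>2/\sqrt d$.

Put $\chi_j=A_{\rm sing}(r/t_j)$. This sequence is zero if $r>2/\sqrt d$. In all cases it is monotone, so (2) and (6) give
$$\|\omega\circ\chi\|_D^2\le J^2+(J\bar\omega)^2\le1-\eta+o(1).$$

For $r\le d^{-3/4}$ we improve this by splitting the sum in (2) into two parts.

- The terms with $t_{j-1}\le4d^{-1/4}$ have $\omega_j\omega_{j-1}\le16d^{-1/4}\bar\omega^2$. Their total is $o(1)$.
- The other terms involve only arguments $s<1/(4\sqrt d)$. We have $\bar s_\varepsilon\ge1/(2\sqrt d)$ and $\sigma_\varepsilon\le d^{-3/2}$, so Chebyshev's inequality bounds the variation of $A_{\rm sing}$ on this range by $16J/d^2$. Their total is also $o(1)$.

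The singular part thus has norm at most $o(1)$, $\sqrt{1-\eta}+o(1)$ and $0$ in the three ranges of the lemma.

We also record a consequence of the first bound in (13). For each fixed $S$,
$$A_{\rm sing}(s)-sA_{\rm sing}'(s)=o(1)\qquad\text{uniformly for }0\le s\le S/d.\tag{14}$$

### C.2 The Regular Part

Every non-singular $\varepsilon$ satisfies
$$1/\sin\alpha_\varepsilon\le2+2|\varepsilon\cdot\hat w|.$$
Indeed, the left side is at most $2$ when $|\varepsilon\cdot\hat w|\le\sqrt d/2$, and it is always at most $\sqrt d$.

The function $A_{\rm reg}$ is Lipschitz and vanishes for $s>1$. By (5), (13) and $\mathbb E(\varepsilon\cdot\hat w)^4\le3$, we have for almost every $s>0$
$$s^2|A_{\rm reg}'(s)|\le O(1/d)\,\mathbb E\big[|\varepsilon\cdot\hat w|+|\varepsilon\cdot\hat w|^3+|\varepsilon\cdot\hat w|^4\big]=O(1/d).$$
Integrating from $s$ to infinity gives $|A_{\rm reg}(s)|=O(1/(ds))$. So $\psi(s)=A_{\rm reg}(s)-sA_{\rm reg}'(s)$ satisfies $|\psi(s)|\le C_0/(ds)$ for an absolute constant $C_0$. Applying Lemma B.2 and (14) with $S=C_0$, we obtain
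$$|\psi(s)|\le\min\{1+o(1),\ C_0/(ds)\}\qquad\text{for almost every }s>0.$$

For $r>0$, the function $y\mapsto yA_{\rm reg}(rk/y)$ tends to zero at $y=0$ and has derivative $\psi(rk/y)$. For $y\le k$, the argument $rk/y$ is at least $r$. Inequality (3) therefore gives
$$\big\|\omega\circ(A_{\rm reg}(r/t_j))_j\big\|_D\le\min\{1+o(1),\ C_0/(dr)\}.$$
For $r=0$, the left side equals $|A_{\rm reg}(0)|\le1+J$.

The regular part thus has norm at most $1+o(1)$ in the first range, and $o(1)$ in the other two. Adding the bounds of Section C.1 proves the lemma. ∎
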